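# On the Bias and Variance of a Boundary Corrected Kernel Density Estimator: A Correction with a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karunamuni and Alberts proposed a transformed reflection estimator of a density near an endpoint, and stated expansions for its bias and variance. Their theorem is false as stated, and we give a short proof of a corrected version. The density is assumed positive and twice continuously differentiable near the endpoint, the kernel is Lipschitz, and the bandwidth is $h=O(n^{-1/5})$. For their estimator, with pilot bandwidth $h_1=o(h)$ and the added condition $nh_1^3\to\infty$, the bias formula holds once a missing factor 3 is restored. At $x=ch$ with $0\le c<1$ fixed, however, the variance exceeds the stated one by a factor of order $(h/h_1)^3$. When $nh^3\to\infty$, a different pilot estimator gives the corrected bias and the stated variance, with no further smoothness. Both results follow from one linearization, which needs only Taylor's theorem and elementary moment bounds.

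*Keywords:* Boundary effects; Kernel estimation; Pilot estimator; Reflection.

*AMS Subject Classification:* Primary: 62G07; Secondary: 62G20.

## 1 Introduction

Suppose that $X_1,\dots,X_n$ are drawn independently from a smooth density $f$ on $[0,\infty)$. With a symmetric kernel $K$ and a bandwidth $h$, the estimator

$$f_n(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big)$$

has bias $O(h^2)$ away from the origin, but loses mass near it. The remedies closest to our subject are these:

(i) Reflection of the data (Schuster, 1985; Cline and Hart, 1991).

(ii) Transformation to a density that is flat at the origin, followed by reflection (Marron and Ruppert, 1994).

(iii) Reflection combined with a cubic transformation, determined by a pilot estimate of $d=f'(0)/f(0)$ (Zhang, Karunamuni and Jones, 1999; Karunamuni and Alberts, 2005; Karunamuni and Zhang, 2008).

We are concerned with Theorem 2.1 of Karunamuni and Alberts (2005), hereafter KA. **That theorem cannot be proved as printed, because it is false.** Its bias formula omits a factor 3, its hypotheses put no lower bound on the pilot bandwidth, and its variance formula neglects the dominant term, which comes from the pilot.

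Credit for noticing that the pilot causes trouble belongs to Pinkse and Schurter (2019, Section 4.3.2). They report an error in the work of Karunamuni and Alberts and of Karunamuni and Zhang, and prescribe an extra derivative and a more slowly decreasing pilot bandwidth. For details they refer to a separate note, which we have not seen and cannot compare with.

In this paper we find the correct bias and variance of KA's estimator when the pilot bandwidth also satisfies $nh_1^3\to\infty$. We then recover KA's conclusions, with the factor 3, by changing only the pilot and requiring $nh^3\to\infty$.

KA's argument expands the two kernel terms separately, computes the variance for known $d$, and splits the variance for estimated $d$ into six terms. It also rests on a conditional moment lemma whose proof is referred elsewhere. Here the estimator is treated as a process in one real parameter. Its mean needs one Taylor expansion, and a single integral reduces its centred part to that of the ordinary reflection estimator. No conditioning is used, and no result is taken from the papers above.

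The ingredients are familiar. Passing to the density of the transformed data is the idea behind (ii), and is also used by KA. Separating a mean function from a centred process is standard for statistics with estimated parameters (see Randles, 1982), and bounding a process by the integral of its derivative is the usual Sobolev device.

Section 2 defines the estimators and states the results. Section 3 compares them with KA's statement, and Section 4 has closing comments. The proofs are in the Appendix.

## 2 Methodology and Main Results

### 2.1 Preliminaries

Fix $c\in[0,1]$ and $\lambda_0>1/12$, and put $x=ch$. We assume throughout that

(i) $f(0)>0$, and $f$ is twice continuously differentiable on some interval $[0,\delta]$;

(ii) $K$ is a symmetric probability density with support $[-1,1]$, and is Lipschitz on $\mathbb R$;

(iii) $h=O(n^{-1/5})$ and $nh\to\infty$.

KA assume a bounded derivative on $[-1,1]$ and apply the mean value theorem to $K$ on the whole line. Condition (ii) covers this, and admits the Epanechnikov kernel, but not kernels that jump at $\pm1$. We write $\|Y\|_p=(\mathrm E|Y|^p)^{1/p}$, where $1\le p<\infty$.

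Set

$$\mu_2=\int_{-1}^1t^2K(t)\,dt,\qquad m=\int_c^1(t-c)K(t)\,dt,\qquad k=\frac{2m}{c+2m}.$$

Thus $m>0$ for $c<1$, and $m=k=0$ for $c=1$. From now on, integrals without limits are over $[0,\infty)$. The folded kernel

$$L(u)=K(c+u)+K(c-u),\qquad u\ge0,$$

is the density of $|c+\xi|$ when $\xi$ has density $K$. Hence it vanishes for $u>2$, and

$$\int L=1,\qquad\int uL=c+2m,\qquad\int u^2L=c^2+\mu_2.\tag{2.1}$$

Expanding the square gives

$$v:=\int L^2=\int_{-1}^1K^2(t)\,dt+2\int_c^1K(t)K(2c-t)\,dt.$$

For real $\theta$, define

$$g_\theta(y)=y+\tfrac12\theta y^2+\lambda_0\theta^2y^3,\qquad T(\theta)=\frac1{nh}\sum_{i=1}^nL\Big(\frac{g_\theta(X_i)}h\Big).$$

Then $T(0)$ is the ordinary reflection estimator at $x$. KA's ideal transformation is $g_{\theta_0}$, where $\theta_0=kd$.

### 2.2 Estimation of $d$

Let $K_{(0)}$ be an endpoint kernel, by which we mean a bounded function supported on $[-1,0]$, with integral 1 and first moment 0. For a constant $b>0$ and a pilot bandwidth $h_1$, put

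$$U=\frac1{nh_1}\sum_{i=1}^nK\Big(1-\frac{X_i}{h_1}\Big),\qquad V=\frac1{nbh_1}\sum_{i=1}^nK_{(0)}\Big(-\frac{X_i}{bh_1}\Big).$$

KA use a particular value of $b$, which plays no role here. For a bounded, compactly supported function $W$ on $[0,\infty)$ with $\int W=0$ and $\int uW=1$, put

$$D=\frac1{nh_1^2}\sum_{i=1}^nW\Big(\frac{X_i}{h_1}\Big).$$

This is an estimator of $f'(0)$. We consider two pilots.

*KA's pilot* is

$$\hat d=\frac{\log(U+n^{-2})-\log\max(V,n^{-2})}{h_1}.\tag{2.2}$$

With it we associate the function

$$W(u)=K(1-u)-b^{-1}K_{(0)}(-u/b),\tag{2.3}$$

which has the two required moments and gives $D=(U-V)/h_1$.

*The ratio pilot* is

$$\hat d=\frac{D}{\max(V,n^{-2})},\qquad\text{with } h_1=h\text{ and any }W\text{ as above such that }\int u^2W=0.\tag{2.4}$$

### 2.3 The Density Estimator

Given a pilot $\hat d$, the estimator of $f(x)$ is

$$\hat f_n(x)=T(\hat\theta),\qquad\hat\theta=k\hat d.$$

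With the pilot (2.2), this is exactly KA's estimator. Writing $g=g_{\theta_0}$, define

$$B=\mu_2f''(0)-(c^2+\mu_2)\Big[g'''(0)f(0)+3g''(0)\{f'(0)-g''(0)f(0)\}\Big].\tag{2.5}$$

The two expansions at issue are

$$\mathrm E\hat f_n(x)-f(x)=\frac{h^2}2B+o(h^2),\tag{2.6}$$

$$\operatorname{Var}\hat f_n(x)=\frac{f(0)\,v}{nh}+o\Big(\frac1{nh}\Big).\tag{2.7}$$

KA assert both, with 1 in place of the 3 in (2.5), for the pilot (2.2) with any $h_1=o(h)$. The following is the corrected statement for their estimator.

**Theorem 2.1.** *Assume (i)–(iii) of Section 2.1. Let $\hat d$ be given by (2.2), with $h_1=o(h)$ and $nh_1^3\to\infty$. Then (2.6) holds. If $c=1$, so does (2.7). If $0\le c<1$, then (2.7) fails, and instead, with $W$ as in (2.3),*

$$\operatorname{Var}\hat f_n(x)\sim\frac{4m^2f(0)}{nh}\Big(\frac h{h_1}\Big)^3\int W^2.\tag{2.8}$$

Both expansions can be had with other pilots.

**Theorem 2.2.** *Assume (i)–(iii) of Section 2.1.*

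*(a) If $\hat d$ is any statistic with $\|\hat d-d\|_3=o(h)$, then (2.6) and (2.7) hold.*

*(b) If $nh^3\to\infty$ and $\hat d$ is given by (2.4), then (2.6) holds and*

$$\operatorname{Var}\hat f_n(x)=\frac{f(0)}{nh}\int(L-2mW)^2+o\Big(\frac1{nh}\Big).\tag{2.9}$$

*There is a choice of $W$, depending only on $K$ and $c$, for which (2.9) is exactly (2.7).*

Part (a) contains the deduction that KA make from their Lemma A.1, since that lemma would give $\|\hat d-d\|_3=O(h_1)=o(h)$. In part (b) the pilot alters the effective kernel. Pinkse and Schurter (2020, Theorem 2) found the same effect for a different estimator.

## 3 Examples and Discussion

Each of our three departures from KA's statement answers an actual failure.

*The factor 3.* The coefficient (2.5) differs from KA's by $-2(c^2+\mu_2)k(1-k)d^2f(0)$. This is nonzero whenever $0<c<1$ and $f'(0)\ne0$. The omission is only a slip, as the factor is present in their equation (A.4).

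*The variance.* KA's simulations use the Epanechnikov kernel, $K_{(0)}(t)=12(1+t)(t+\frac12)$ on $[-1,0]$, $b=2$, $h\asymp n^{-1/5}$ and $h_1=hn^{-1/100}$. Theorem 2.1 applies, with $W(u)=\frac34(2-u)(3u-2)$ on $[0,2]$ and $\int W^2=12/5$. At $c=0$ we have $m=3/16$, so

$$\frac{nh}{f(0)}\operatorname{Var}\hat f_n(0)\sim\frac{27}{80}\,n^{3/100},$$

whereas (2.7) would give the limit $6/5$. The divergence is very slow, as $n^{3/100}\approx1.17$ at their sample size $n=200$. The faulty step is their Lemma A.1. By (A.1) and (A.8) below, $\hat d$ has standard deviation of exact order $(nh_1^3)^{-1/2}$, and this is not $O(h_1)$ because $nh_1^5\to0$.

*A lower bound on $h_1$.* Take $h=n^{-1/5}$ and $h_1=n^{-2}$. With probability $1-O(n^{-1})$ we have $U=V=0$, and then $\hat d=0$. Since $T(\theta)=O(1/h)$ uniformly, (A.6) below gives

$$\mathrm E\hat f_n(x)=\mathrm ET(0)+O\Big(\frac1{nh}\Big)=f(x)+2mf'(0)h+O(h^2).$$

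So (2.6) needs some lower bound on $h_1$. For $h\asymp n^{-1/5}$, ours admits both of the choices that KA mention, namely $h_1\asymp n^{-1/4}$ and $h_1=hn^{-1/100}$.

## 4 Final Remarks

The special $W$ in Theorem 2.2(b) shows that KA's variance constant can be attained with two derivatives and no knowledge of $f$. It is not offered as a practical recommendation, and we claim no uniformity in $c$.

A more natural choice is to fix any $W$ allowed in (2.4) and replace it by $A^{-2}W(\cdot/A)$. This preserves the moment conditions and multiplies $\int W^2$ by $A^{-3}$. The integral in (2.9) therefore tends to $v$ as $A\to\infty$, in agreement with Pinkse and Schurter's advice to widen the pilot's window.

## A Appendix

Throughout, $n$ is large and $C$ denotes a constant that does not depend on $n$, $\theta$ or $y$. We begin with two elementary observations.

First, let $a\to0$ and $na\to\infty$. Suppose that $|\phi|\le C\,1_{[0,C]}$, and put $Y=(na)^{-1}\sum_i\phi(X_i/a)$. Then, for every $p$,

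$$\|Y-\mathrm EY\|_p=O\big((na)^{-1/2}\big),\qquad na\operatorname{Var}Y=f(0)\int\phi^2+o(1),\tag{A.1}$$

uniformly in such $\phi$. For the first claim, a case of Rosenthal's inequality, take $p$ even and expand the $p$th moment of $na(Y-\mathrm EY)$. Only terms in which every index is repeated survive. Those with $j\le p/2$ distinct indices contribute $O((na)^j)$, so the total is $O((na)^{p/2})$. The second claim follows from $na\operatorname{Var}Y=\int\phi^2(u)f(au)\,du+O(a)$.

Second, write $s=\theta y$. Then

$$g_\theta=y(1+\tfrac12s+\lambda_0s^2),\quad g_\theta'=1+s+3\lambda_0s^2,\quad g_\theta''=\theta(1+6\lambda_0s),\quad\partial_\theta g_\theta=y^2(\tfrac12+2\lambda_0s).$$

As $12\lambda_0>1$, neither quadratic has a real zero, so both are at least $\kappa(1+s^2)$ for some $\kappa>0$. Thus, for all real $\theta$ and all $y\ge0$,

$$g_\theta\ge\kappa y,\qquad g_\theta'\ge\kappa,\qquad|g_\theta''|\le C|\theta|g_\theta',\qquad|\partial_\theta g_\theta|\le Cg_\theta^2.\tag{A.2}$$

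For nonrandom $\theta$, let $M(\theta)=\mathrm ET(\theta)$ and $Z(\theta)=T(\theta)-M(\theta)$. Then $\hat f_n(x)=M(\hat\theta)+Z(\hat\theta)$. The following lemma deals with both terms, however $\hat d$ depends on the sample.

**Lemma A.1.** *If $\|\hat d-d\|_8\to0$, then*

$$\Big\|M(\hat\theta)-f(x)-\frac{h^2}2B+2mf(0)h(\hat d-d)\Big\|_2=o(h^2),\tag{A.3}$$

$$\|Z(\hat\theta)-Z(0)\|_2=O\big(\sqrt{h/n}\big).\tag{A.4}$$

**Proof of (A.3).** Let $q_\theta$ be the density of $g_\theta(X_1)$. Dropping the subscripts, and evaluating $q$ and its derivatives at $g(y)$, we have for $0\le y\le\delta$

$$f=qg',\qquad f'=q'(g')^2+qg'',\qquad f''=q''(g')^3+3q'g'g''+qg'''.\tag{A.5}$$

Solve these in turn for $q$, $q'$ and $q''$, using (A.2) and $g'''=6\lambda_0\theta^2$. This shows that $|q_\theta''|\le C(1+\theta^2)$ on $[0,\kappa\delta]$, and that $q_\theta''(z)\to q_{\theta_0}''(0)$ as $(\theta,z)\to(\theta_0,0)$. Setting $y=0$ in (A.5) gives

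$$q_\theta(0)=f(0),\qquad q_\theta'(0)=f'(0)-\theta f(0),\qquad(c^2+\mu_2)q_{\theta_0}''(0)=B+c^2f''(0).$$

By Taylor's theorem and (2.1),

$$\begin{aligned}M(\theta)&=\int L(u)q_\theta(hu)\,du\\&=f(0)+h(c+2m)\{f'(0)-\theta f(0)\}+\frac{h^2}2(c^2+\mu_2)Q_h(\theta),\end{aligned}\tag{A.6}$$

where $Q_h(\theta)$ is a weighted average of $q_\theta''$ over $[0,2h]$.

At $\theta=k\hat d$, the middle term of (A.6) equals $chf'(0)-2mf(0)h(\hat d-d)$. Also, $Q_h(\hat\theta)$ tends to $q_{\theta_0}''(0)$ in probability and has bounded fourth moment, so it converges in mean square. Subtracting $f(x)=f(0)+chf'(0)+\frac12c^2h^2f''(0)+o(h^2)$ gives (A.3). ∎

**Proof of (A.4).** Take a bounded Borel version of $L'$ that vanishes beyond 2. The function $\theta\mapsto h^{-1}L(g_\theta(y)/h)$ is an indefinite integral of

$$\psi_\theta(y)=h^{-2}L'\big(g_\theta(y)/h\big)\,\partial_\theta g_\theta(y).$$

This vanishes unless $g_\theta(y)\le2h$. Hence, by (A.2),

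$$|\psi_\theta(y)|\le C\,1\{y\le2h/\kappa\}\qquad\text{for every real }\theta.\tag{A.7}$$

Put $\dot Z(t)=n^{-1}\sum_i\{\psi_t(X_i)-\mathrm E\psi_t(X_i)\}$. By (A.1), $\|\dot Z(t)\|_4\le C\sqrt{h/n}$ for all $t$. By Fubini's theorem, $Z(\theta)-Z(0)=\int_0^\theta\dot Z(t)\,dt$ for all $\theta$, so

$$|Z(\hat\theta)-Z(0)|\le(1+\hat\theta^2)\int_{-\infty}^\infty\frac{|\dot Z(t)|}{1+t^2}\,dt.$$

In the norm $\|\cdot\|_4$, the first factor is bounded and the second is $O(\sqrt{h/n})$, by Minkowski's inequality. The Cauchy–Schwarz inequality gives (A.4). ∎

**Proof of Theorems 2.1 and 2.2(b).** In both cases $h_1=O(h)$ and $nh_1^3\to\infty$. Taylor's theorem gives

$$\mathrm ED=f'(0)+\frac{h_1}2f''(0)\int u^2W+o(h_1)=f'(0)+o(h),$$

because either $h_1=o(h)$ or $\int u^2W=0$. Likewise $\mathrm EU=f(0)+O(h_1)$ and $\mathrm EV=f(0)+O(h_1^2)$. Since $(nh_1)^{-1/2}=o(h_1)$, (A.1) yields, for every $p$,

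$$\|D-f'(0)\|_p\to0,\qquad\|U-f(0)\|_p=O(h_1),\qquad\|V-f(0)\|_p=o(h_1).$$

By Markov's inequality and $h_1=O(n^{-1/5})$, the event $\min(U,V)<f(0)/2$ has probability $O(n^{-j})$ for every $j$. Both $|\hat d|$ and $|D|$ are bounded by a fixed power of $n$, so this event contributes $o(h)$ to $\|\hat d-D/f(0)\|_8$. Outside it,

$$\Big|\hat d-\frac D{f(0)}\Big|\le\begin{cases}Ch_1^{-1}\big\{(U-f(0))^2+(V-f(0))^2+n^{-2}\big\}&\text{for (2.2)},\\[2pt]C\,|D|\,|V-f(0)|&\text{for (2.4)},\end{cases}$$

where the first line comes from expanding the logarithm at $f(0)$. The two bounds have $\|\cdot\|_8$-norms $O(h_1)$ and $o(h_1)$ respectively. In either case,

$$\|\hat d-D/f(0)\|_8=o(h).\tag{A.8}$$

In particular, Lemma A.1 applies. As $nh^3\to\infty$, we have $\sqrt{h/n}=o(h^2)$, and therefore

$$\hat f_n(x)-f(x)=\frac{h^2}2B+(S-\mathrm ES)+r_n,\qquad S=T(0)-2mhD,\qquad\|r_n\|_2=o(h^2).$$

Taking expectations proves (2.6). Since $h^2=O((nh)^{-1/2})$, the standard deviations of $\hat f_n(x)$ and $S$ differ by $o((nh)^{-1/2})$.

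For Theorem 2.1, (A.1) gives

$$\operatorname{Var}T(0)\sim\frac{f(0)v}{nh},\qquad\operatorname{Var}(hD)\sim\frac{f(0)}{nh}\Big(\frac h{h_1}\Big)^3\int W^2,$$

where $\int W^2>0$ because $\int uW=1$. If $c=1$, then $S=T(0)$ and (2.7) follows. If $c<1$, then $m>0$ and the standard deviation of $T(0)$ is negligible beside that of $2mhD$. This proves (2.8).

For Theorem 2.2(b), we have $S=(nh)^{-1}\sum_i(L-2mW)(X_i/h)$, so (A.1) gives (2.9).

It remains to choose $W$. If $c=1$, any admissible $W$ will do, so let $c<1$. Let $P_0,P_1,P_2$ be the polynomials of degree at most two with $\int_0^1u^iP_j(u)\,du=\delta_{ij}$ for $0\le i,j\le2$. Let $P_3$ be a nonzero cubic orthogonal to $1,u,u^2$ on $[0,1]$. Define

$$\Lambda(u)=\Big(\frac1AP_0+\frac c{A^2}P_1+\frac{c^2+\mu_2}{A^3}P_2+\tau P_3\Big)\Big(\frac uA\Big)\,1\{0\le u\le A\}.$$

For all $A>0$ and all $\tau$, its moments of orders $0,1,2$ are $1$, $c$ and $c^2+\mu_2$. When $\tau=0$, we have $\int\Lambda^2=O(1/A)$ as $A\to\infty$. Fix $A$ so that this integral is less than $v$, and then increase $\tau$ until $\int\Lambda^2=v$. By (2.1), the function $W=(L-\Lambda)/(2m)$ has moments $0,1,0$, and it satisfies $\int(L-2mW)^2=v$. ∎

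**Proof of Theorem 2.2(a).** Apply Lemma A.1 to the constant pilot $d$. By (A.3), $T(\theta_0)$ has the bias (2.6). By (A.4) and (A.1) it has the variance (2.7), since $\sqrt{h/n}=o((nh)^{-1/2})$.

Let $N$ be the number of observations in $[0,2h/\kappa]$. Then $\|N/n\|_6=O(h)$ by (A.1). From (A.7) and Hölder's inequality,

$$\|T(\hat\theta)-T(\theta_0)\|_2\le C\,\|\hat d-d\|_3\,\|N/n\|_6=o(h^2).$$

As $h^2=O((nh)^{-1/2})$, this difference affects neither expansion. ∎
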